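# The Limits of Output Connections: Trading Students for ReLU Units in Black-Box Ensemble Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive ensemble distillation (Dennis et al., 2023) approximates a teacher on $N$ training points by an average of $T$ students, with uniform error $O(\sqrt{\ln N/T})$. We ask how far this can be improved by connecting the students' outputs through $r$ ReLU units, when the students come from a worst-case weak learner with errors bounded by 1.

If the learner has edge $\gamma$, we show that error $\gamma e^{-k}$ takes $\gamma^{-2}\ln N\,(1+k/(r+1))$ students. This is tight up to a constant when the units read one weighted sum from each of $r+1$ consecutive groups of students, and up to a factor $O(\ln^2(r+2))$ for arbitrary wiring. It holds for large $N$, $1\le k\le\ln N$, $\gamma\le1/8$ and $r,1/\gamma\le N^{1/10}$.

Under the pointwise barrier condition of Dennis et al., the best error is of order $2^{-\Theta(r)}/T$, for $r\le T$ and $N$ large in terms of $T$ and $r$. With no edge, even $N^{1/10}$ units do not improve the original rate for errors above $N^{-1/10}$.

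## 1 Introduction

B-DISTIL [1] decomposes a large teacher into small students by boosting. Its guarantee is that the average of $T$ weak learners is within $O(\sqrt{\ln N/T})$ of the teacher on all $N$ training points. Every student must be evaluated at inference time, so a faster rate means a cheaper ensemble.

Dennis et al. [1] suggest two possible sources of improvement. They remark that an edge for the weak learner gives exponential rates. They also connect students to one another, and find that a connection costs very little compared with a student. In their analysis, connections only help to find weak learners and never enter the rate. We ask: *for a fixed weak learning guarantee, how many students can be replaced by $r$ nonlinear units acting on the students' outputs?*

The difficulty is the lower bound. A network with $r$ units has up to $2^r$ affine pieces, so it can use exponentially many weighted ensembles on different points. A point that defeats one piece need not defeat the others. We show that the saving is nevertheless only about $r$.

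Our contributions concern worst-case black-box learners, in the parameter ranges of Section 4.

- **With an edge, $r$ units save a factor of about $r$.** Our algorithm reaches error $\gamma e^{-k}$, for $1\le k\le\ln N$, with $O(\gamma^{-2}\ln N\,(1+k/(r+1)))$ students. Our main result is a matching lower bound for networks that read the students in consecutive groups, and one within $O(\ln^2(r+2))$ for all networks.
- **Under the barrier condition, each unit saves a constant factor of error.** When every student errs on a prescribed side of the teacher at every point, the optimal error for large $N$ is of order $2^{-\Theta(r)}/T$. No fixed number of units beats the order $1/T$.
- **With no edge, units do not change the rate.** The rate of [1] is optimal even with $N^{1/10}$ units.

The lower bounds allow the algorithm to train $e^{\sqrt N}$ students and only then choose which to keep and how to connect them.

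## 2 Background and Related Work

**Boosting in the uniform norm.** The two-sided exponential weights of B-DISTIL go back to Duffy and Helmbold [2], who also obtained exponential convergence under an edge by working in stages. In convex geometry, an edge says that the teacher lies deep inside the convex hull of the students. For a polytope in the unit $\ell_p$ ball, Mirrokni et al. [3] approximate a point of depth $\gamma$ with $O(p\gamma^{-2}\ln(\gamma/\epsilon))$ vertices; see also [4]. Taking $p=\ln N$ gives the case $r=0$ of our upper bound. These are the closest earlier results, and all of them use linear combinations.

**Lower bounds on ensemble size.** Freund [5] proved round lower bounds for boosting classifiers. Klein and Young [6], Mirrokni et al. [3] and Grønlund et al. [7] proved lower bounds for sparse linear combinations. From this literature we take the use of random weak hypotheses and a union bound over ensembles. Our bound with no edge is a variant of that argument. The new part is an analysis of exponentially many affine pieces at once.

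**Nonlinear aggregation.** Alon et al. [8] showed that complex aggregation rules can reduce the number of weak classifiers. For regression, Kégl [9] boosts the median, and Høgsgaard et al. [10] study how aggregation affects sample complexity. We know of no earlier lower bound that trades the number of weak regressors against the number of nonlinear units combining them.

**Feedback coding and control.** Our algorithm treats the students as a noisy channel from the teacher to the combiner. Its linear part refines an estimate in the manner of Schalkwijk and Kailath [11]. Its nonlinear part uses the zooming quantizer of Brockett and Liberzon [12], with a backtracking analysis as in noisy search [13]. Our lower bounds use Auerbach bases and the related barycentric spanners [14].

## 3 Distillation with Output Connections

### 3.1 Problem Formulation

We are given points $x_1,\dots,x_N$ and a teacher $g$ with values in $\mathbb R^L$. Write $n=\ln N$ and $\operatorname{sign}(0)=1$.

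A *query* is a matrix $u\in\mathbb R^{N\times L}$; in [1] it is the difference $K^+-K^-$ of the two weight matrices. The weak learner answers with a student $f$ whose errors $v_{ij}=f(x_i)_j-g(x_i)_j$ lie in $[-1,1]$. This normalizes the constant $G_\infty$ of [1] to 1.

**Definition 1 (Weak learners).** We consider three guarantees, each required on every query.

- *Zero edge:* $\sum_i u_{ij}v_{ij}\ge0$ for all $j$.
- *Edge $\gamma$:* $\sum_i u_{ij}v_{ij}\ge\gamma\sum_i|u_{ij}|$ for all $j$.
- *Barrier:* $u_{ij}v_{ij}>0$ whenever $u_{ij}\ne0$.

The first is the non-strict form of Definition 1 of [1], and is all that its convergence proof uses. The third is the pointwise condition assumed in its Theorem 1. The second is our reading of its remark about edges. The sum vanishes when $K^+=K^-$, so we measure it relative to its largest possible value.

**Definition 2 (Combiner).** A *combiner with $r$ units* is a feed-forward network $\Phi:\mathbb R^T\to\mathbb R$ with at most $r$ units. Each unit applies $z\mapsto z_+=\max(z,0)$ to an affine function of the inputs and earlier units. The output is affine in the inputs and the units.

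The combiner is *staged* if $\{1,\dots,T\}$ splits into at most $r+1$ intervals and the network reads only one linear combination of the inputs from each interval.

An algorithm knows $g$, may be randomized, and makes at most $e^{\sqrt N}$ adaptive calls. It has *size $T$* if it keeps at most $T$ of the answers, listed in training order as $f_1,\dots,f_T$. It has *error $\epsilon$* if, for every teacher and every possibly randomized learner of the given type, with probability at least $1/2$ its combiner satisfies
$$\max_{i,j}\big|\Phi(f_1(x_i)_j,\dots,f_T(x_i)_j)-g(x_i)_j\big|\le\epsilon .$$

### 3.2 ZOOM-DISTIL Algorithm

Assume edge $\gamma$. The weights, aims and estimates below are kept separately for each pair $(i,j)$, and we drop these indices.

**Blocks.** A block is a short, shifted run of B-DISTIL with $\ell$ calls. Each pair starts it with a weight $W>0$ and an *aim* $a\in[-\gamma,\gamma]$. Put $\eta=\gamma/16$ and $S_t=\sum_{\tau\le t}(v_\tau-a)$. Call $t$ of the block uses the query $u=-W\sinh(\eta S_{t-1})$. At the end we set
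$$W\leftarrow W\,\frac{1+Y_\ell}{2},\qquad\text{where } Y_t=\frac{\cosh(\eta S_t)}{\cosh(2\eta)^t}.$$
The block *misses* a pair if $|S_\ell|>\gamma\ell/4$. Otherwise its average output $\bar f$ is within $\gamma/4$ of $g+a$.

**Stages.** Suppose we have an estimate $F_0$ with $|F_0-g|\le\gamma/4$. A block can then send any number $z^*\in[-4,4]$ to the combiner. It aims at $a=F_0-g+\gamma z^*/8$, and the combiner reads $z=8(\bar f-F_0)/\gamma$. Without a miss, $|z-z^*|\le2$.

A stage of $m$ blocks sends $Z^*\in[-4,4]$ more precisely. It starts with $z_1^*=Z^*$ and continues with $z_{b+1}^*=2(z_b^*-z_b)$, truncated to $[-4,4]$. The combiner reads $Z=\sum_{b\le m}2^{1-b}z_b$. If no block misses, there is no truncation and $Z^*-Z=2^{-m}z^*_{m+1}$. Hence
$$|Z-Z^*|\le\beta:=2^{2-m}.\tag{1}$$

> **Algorithm 1: ZOOM-DISTIL** (target error $\gamma e^{-k}$, $R$ stages)
>
> 1. Run one block of length $\lfloor128(n+2)/\gamma^2\rfloor+1$ with $W=1$ and $a=0$. Let $F_0$ be its average.
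> 2. Set $m=4+\lceil3k/R\rceil$ and $\ell=\lceil1024(n+2Rm)/(\gamma^2R)\rceil$. Set $W=1$, $F=F_0$ and $h=\gamma$.
> 3. Repeat $R$ times:
>    - Run a stage that sends $Z^*=(g-F)/h$ if $|g-F|\le h$, and $Z^*=4$ otherwise.
>    - If $|Z|\le2$, *zoom in*: set $F\leftarrow F+hZ$ and then $h\leftarrow\beta h$.
>    - Otherwise *zoom out*: set $h\leftarrow h/\beta$.
> 4. Return $F$.

Zooming out lets a point recover from failed stages. The blocks can therefore be about $R$ times shorter than would be needed to avoid all misses.

### 3.3 Implementing the Connections

Let $Z_1,\dots,Z_R$ be the values read in the stages. The output is $F_0+\gamma y_1$, where $y_{R+1}=0$ and
$$y_q=\begin{cases}Z_q+\beta y_{q+1}&\text{if }|Z_q|\le2,\\ y_{q+1}/\beta&\text{otherwise.}\end{cases}$$

On the training set, each step of this recursion takes four units. Two compute $o=(Z_q-2)_++(-Z_q-2)_+$. Choose $o_0>0$ below every positive training value of $o$. Then $\chi=(1-o/o_0)_+$ is the indicator of $|Z_q|\le2$. Put $\Delta=Z_q+(\beta-1/\beta)y_{q+1}$, and let $M$ bound $|\Delta|$ on the training set. Then
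$$y_q=y_{q+1}/\beta+\big(\Delta+(2\chi-1)M\big)_+-M\chi .$$
The combiner is staged, with $4R$ units and $R+1$ groups.

## 4 Theoretical Analysis

Below, $c$, $C$ and $N_0$ are positive absolute constants. All results hold for every number of labels $L$.

**Theorem 1 (Edge).** *Let $N\ge N_0$, $N^{-1/10}\le\gamma\le1/8$, $0\le r\le N^{1/10}$ and $1\le k\le\ln N$. Consider error $\epsilon=\gamma e^{-k}$ against learners with edge $\gamma$, using combiners with $r$ units.*

*(a) ZOOM-DISTIL achieves this error with a staged combiner, keeping every student it trains, and has size*
$$T\le C\,\frac{\ln N}{\gamma^2}\Big(1+\frac{k}{r+1}\Big).$$

*(b) Every algorithm that achieves it with staged combiners has size*
$$T\ge c\,\frac{\ln N}{\gamma^2}\Big(1+\frac{k}{r+1}\Big).$$

*(c) Every algorithm that achieves it with arbitrary combiners has size*
$$T\ge c\,\frac{\ln N}{\gamma^2}\Big(1+\frac{k}{(r+1)\ln^2(r+2)}\Big).$$

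For example, take $\epsilon=\gamma/N$. With any fixed number of units, the size is $\Theta(\gamma^{-2}\ln^2N)$. To bring it down to $O(\gamma^{-2}\ln N)$, $O(\ln N)$ units suffice and $\Omega(\ln N/(\ln\ln N)^2)$ are necessary.

The upper bound can also be made progressive. Run the algorithm with $k=\min\{2^j(r+1),n\}$ for $j=0,1,\dots$, and read out the last completed run. The size bounds grow geometrically, so every prefix of $t\ge4Cn/\gamma^2$ students has an $r$-unit read-out with error at most
$$\gamma\max\Big\{\frac1N,\ \exp\Big(-\frac{(r+1)\gamma^2t}{8C\ln N}\Big)\Big\}.$$

The proofs are in Appendix B. The idea of the lower bound is that an affine piece is exposed whenever the total weight it puts on the remaining students drops sharply. A disturbance at that time is too large for later students to repair. We show that disturbing about an $r/k$ fraction of the students defeats all $2^r$ pieces together. If $T$ is too small, ordinary noise produces such a disturbance on some training point.

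**Theorem 2 (Barrier).** *Let $T\ge1$ and $0\le r\le T$, and consider size $T$ and $r$ units against barrier learners. For every $N$, a staged combiner achieves error $2^{1-\lfloor r/2\rfloor}/T$. If $N\ge\max\{N_0,(T+1)^{4(r+2)}\}$, no algorithm achieves error*
$$\frac{4^{-r}}{24(r+2)(T+1)}.$$

**Theorem 3 (Zero edge).** *Let $N\ge N_0$, $N^{-1/10}\le\epsilon\le1/24$ and $0\le r\le N^{1/10}$. With $r$ units, the least size that achieves error $\epsilon$ against zero-edge learners is $\Theta(\ln N/\epsilon^2)$.*

## 5 Limitations and Future Work

Our connections read the outputs of students, one label at a time. The connections in [1] also read hidden activations and enlarge the student class. Our results limit what can be done with the resulting students' outputs, but do not limit how much such connections can improve the weak learner itself.

The lower bounds are for worst-case learners, and a particular student class may allow faster rates. The upper bounds, like Theorem 1 of [1], concern training error. They need the weak learning guarantee on queries other than those B-DISTIL makes, and ZOOM-DISTIL can use large weights. We have not tested it empirically.

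Two gaps remain. We do not know whether the factor $\ln^2(r+2)$ in Theorem 1(c) can be removed, and Theorem 2 does not determine the base of the exponential.

## Appendix A: The One-Point Game

This appendix reduces each lower bound to a game on a single training point. We may take $L=1$, since on any other label the answer $v=\operatorname{sign}(u)$ meets all three guarantees.

The *record* of a point is $v=(v_0,\dots,v_T)$. Here $v_0$ is its teacher value and $v_t$ is the error of the $t$-th kept student, so that $f_t=v_0+v_t$.

A *noise model* consists of a law for $v_0$ and laws $P_{v_0,\sigma}$ for $\sigma=\pm1$, all supported on $[-1,1]$. In the one-point game, a *controller* chooses $\sigma_t$ as a measurable function of $v_0,\dots,v_{t-1}$, and $v_t$ is drawn from $P_{v_0,\sigma_t}$. For a Borel set $A$ of records, let $\operatorname{esc}(A)$ be the least value of $\Pr[v\notin A]$ over controllers.

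A learner *follows* the model if, given the past, its error vector has law at most $172\bigotimes_iP_{g(x_i),\operatorname{sign}(u_i)}$.

**Lemma 1.** *Suppose each $P_{v_0,\sigma}$ has mean $\sigma\gamma$, variance at least $1/40$, and support within distance 1 of its mean. Then some learner with edge $\gamma$ follows the model.*

*Proof.* Draw the errors from the product law, conditioned on $X\ge0$, where $X=\sum_iu_iv_i-\gamma\|u\|_1$. We may assume $u\ne0$. Before conditioning, $X$ is a sum of independent centered terms $u_i\zeta_i$ with $\mathbb E\zeta_i^4\le\mathbb E\zeta_i^2\le40(\mathbb E\zeta_i^2)^2$. Hence $\mathbb EX^4\le43(\mathbb EX^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,
$$\Pr[X\ge0]\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac1{172}.\qquad\square$$

A family $\mathcal A$ of sets *covers* a class of combiners if, for each combiner in the class, some $A\in\mathcal A$ contains every possible record on which it has error at most $\epsilon$.

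**Lemma 2.** *Let $N\ge N_0$ and $T\le N^{0.22}$, and let a learner of the given type follow the noise model. Suppose $\mathcal A$ covers the allowed combiners, $\ln|\mathcal A|\le N^{0.7}$, and $\operatorname{esc}(A)\ge N^{-1/4}/6$ for all $A\in\mathcal A$. Then no algorithm has size $T$ and error $\epsilon$.*

*Proof.* Draw the teacher values independently from the model. By padding, assume that the algorithm makes exactly $Q=\lfloor e^{\sqrt N}\rfloor+T$ calls and keeps exactly $T$ answers.

Fix $A\in\mathcal A$ and a set of $T$ call indices, and form records from these calls. Define $V_T=\mathbf 1_A$ and
$$V_{t-1}(v_0,\dots,v_{t-1})=\max_\sigma\int V_t(v_0,\dots,v_t)\,P_{v_0,\sigma}(dv_t).$$
By backward induction, $\mathbb EV_0=1-\operatorname{esc}(A)$.

Let $M_t$ be the product of $V_t$ over the $N$ points. Given everything before the $t$-th chosen answer, $M_t$ has expectation at most $172M_{t-1}$. So all $N$ records lie in $A$ with probability $\mathbb EM_T\le172^Te^{-N\operatorname{esc}(A)}$.

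A union bound over $A$ and the call indices bounds the success probability by
$$|\mathcal A|(172Q)^Te^{-N^{3/4}/6}\le\exp\big(O(N^{0.72})-N^{3/4}/6\big)<1/2.$$
The same bound then holds for some fixed teacher. $\square$

Put $d=r+2$. A *configuration* is a list of $2^r$ pairs $(w,b)\in\mathbb R^{T+1}\times[-2,2]$ with $\|w\|_1=1$, where all the $w$ lie in one subspace $E$ of dimension at most $d$. It is *staged* if $\{1,\dots,T\}$ splits into at most $r+1$ intervals, on each of which all the $w$ are multiples of one vector. We identify a configuration with the union of its *slabs*
$$\{v:|b+\langle w,v\rangle|\le2\epsilon\}.$$

**Lemma 3.** *Let $N\ge N_0$, $T\le N^{0.22}$, $2^r\le N^{1/4}$ and $N^{-2}\le\epsilon<1$. The combiners with $r$ units are covered by a family $\mathcal A$ of configurations with $\ln|\mathcal A|\le N^{0.7}$. For staged combiners, the configurations can be taken staged.*

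*Proof.* Each of the $2^r$ activation patterns gives an affine map $b+\sum_{t\ge1}w_tf_t$. Its linear part lies in the span of the input weight vectors of the $r$ units and the output. Its error on a record is $b+\langle w,v\rangle$, where $w_0=\sum_{t\ge1}w_t-1$. These vectors $w$ therefore span at most $d$ dimensions and satisfy $\|w\|_1\ge1$.

Divide $(w,b)$ by $\|w\|_1$. If now $|b|>2$, no record satisfies $|b+\langle w,v\rangle|\le\epsilon$, and we replace $b$ by 2. This gives a configuration, which is staged if the combiner is. Every record with error at most $\epsilon$ satisfies $|b+\langle w,v\rangle|\le\epsilon$ for one of its pairs.

Cut the parameter cube $[-2,2]^{2^r(T+2)}$ into boxes of side at most $\epsilon/(T+2)$. From each box that contains a configuration of the required kind, choose one. Moving within a box changes $b+\langle w,v\rangle$ by at most $\epsilon$, so the chosen family covers. Its logarithmic size is at most $2^r(T+2)\ln(5(T+2)/\epsilon)\le N^{0.7}$. $\square$

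We will bound escape probabilities by a change of measure. Data processing gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(A^c)\ln(1/\mathbb P(A^c))-\ln2$. Therefore
$$\mathbb Q(A)\le\tfrac12\quad\Longrightarrow\quad\mathbb P(A^c)\ge\tfrac14e^{-2\mathrm{KL}(\mathbb Q\|\mathbb P)}.\tag{2}$$

## Appendix B: Proofs of Main Theorems

### B.1 Proof of Theorem 1(a)

**Lemma 4.** *Run $B$ blocks of length $\ell$, starting from $W=1$. Each pair is missed at most $128(n+2B)/(\gamma^2\ell)$ times.*

*Proof.* Fix a label. For $|z|\le2$, convexity gives
$$\cosh(\eta(S+z))\le\cosh(\eta S)\cosh(2\eta)+\tfrac z2\sinh(\eta S)\sinh(2\eta).$$
Hence, for some $c_t>0$,
$$\sum_iW_iY_{i,t}\le\sum_iW_iY_{i,t-1}-c_t\sum_iu_i(v_i-a_i).$$
The last sum is nonnegative, by the edge and $|a_i|\le\gamma$. So the total weight never exceeds $N$.

Every block multiplies $W$ by at least $1/2$. On a miss,
$$Y_\ell\ge\tfrac12e^{\eta\gamma\ell/4-2\eta^2\ell}=\tfrac12e^{\gamma^2\ell/128}.$$
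A pair with $X$ misses therefore satisfies $N\ge W\ge4^{-B}e^{X\gamma^2\ell/128}$, which gives the claim. $\square$

Take $R=\max\{1,\min\{\lfloor r/4\rfloor,\lfloor k\rfloor\}\}$. By Lemma 4, step 1 has no misses, so $|F_0-g|\le\gamma/4$. Each pair also has at most $R/8$ *bad* stages, meaning stages that contain a miss.

Fix a pair and write $h=\gamma\beta^\kappa$. Let $\lambda\in\mathbb Z\cup\{\infty\}$ be largest with $|g-F|\le\gamma\beta^\lambda$. Define
$$\Pi=2\min(\lambda,\kappa)-\kappa .$$
Initially $\Pi=0$, and always $\Pi\le\lambda$. Using (1) and $\beta\le1/4$, we check four cases.

- *Good stage with $\lambda\ge\kappa$.* Here $|Z|\le5/4$, so we zoom in, and the new error is at most $\beta h$. Thus $\Pi$ rises by 1.
- *Good stage with $\lambda<\kappa$.* Here $Z>2$, so we zoom out, and $\Pi$ rises by 1.
- *Bad stage that zooms out.* Then $\Pi$ falls by at most 1.
- *Bad stage that zooms in.* The new error is at most $\gamma\beta^\lambda+2\gamma\beta^\kappa\le\gamma\beta^{\min(\lambda,\kappa)-1}$. Thus $\Pi$ falls by at most 3.

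At the end $\Pi\ge R/2$, so the error is at most $\gamma\beta^{R/2}\le\gamma2^{-3k/2}\le\gamma e^{-k}$.

Since $R\le k\le n$, we have $Rm\le8k$ and $\ell=O(n/(\gamma^2R))$. The size is thus $O(\gamma^{-2}n(1+k/R))$, and $k/R=O(1+k/(r+1))$.

If $R\ge2$, the combiner of Section 3.3 uses $4R\le r$ units. If $R=1$, there is no bad stage, and the output $F_0+\gamma Z_1$ is linear. $\square$

### B.2 Proof of Theorem 3

**Lemma 5.** *Under the assumptions of Theorem 1, every algorithm has size $T>n/(128\gamma^2)$.*

*Proof.* Suppose $T\le n/(128\gamma^2)$, so that $T\le N^{0.22}$. Let $v_0$ be uniform on $\{\pm\gamma\}$, and let $f_t\in\{\pm1/2\}$ have mean $v_0+\sigma_t\gamma$. Lemma 1 applies to this noise model.

Since $\epsilon<\gamma$, the sets $A_\Phi=\{\operatorname{sign}\Phi(f)=\operatorname{sign}v_0\}$ form a cover. To count them, we use the fact that a ReLU architecture with $P$ parameters and $U$ units has VC dimension $O(PU)$ [15]. All our combiners fit one architecture with $U=r+1$ and $P\le(r+1)(T+r+1)$. By Sauer's lemma on $\{\pm1/2\}^T$, the logarithm of the number of sets is $O(TPU)=O(N^{0.64})$.

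Let $\mathbb Q$ make the $f_t$ independent and uniform, independently of $v_0$. Then $\mathbb Q(A_\Phi)=1/2$. For the law $\mathbb P$ of any controller, the chain rule gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le-\tfrac T2\ln(1-16\gamma^2)\le16\gamma^2T.$$
By (2), $\operatorname{esc}(A_\Phi)\ge N^{-1/4}/4$. Lemma 2 gives a contradiction. $\square$

For the lower bound in Theorem 3, apply Lemma 5 with $\gamma=3\epsilon$. This learner also meets the strict inequality in Definition 1 of [1] on every nonzero query column.

The upper bound is due to [1]. It also follows from Lemma 4 with one block, $\gamma=4\epsilon$ and $a=0$, since for $a=0$ that proof needs only zero edge. $\square$

### B.3 Proof of Theorem 1(b) and (c)

**The noise model.** Let $\psi(z)=(1/2-|z|)_+$, and define the probability densities
$$\varphi=12\psi^2,\qquad p=(1-\gamma^2)\varphi+\tfrac23\gamma^2\mathbf 1_{[-3/4,3/4]}.$$
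Both are symmetric and bounded by 3, with variance at least $1/40$. Let $v_0$ be uniform on $[-1,1]$, and let $v_t=\gamma\sigma_t+\zeta_t$ with $\zeta_t\sim p$. Lemma 1 applies.

For $|a|\le2\gamma$, the density $\varphi(\cdot-a)$ is supported in $[-3/4,3/4]$. On that interval,
$$|\varphi(z-a)-p(z)|\le51\gamma(\psi(z)+\gamma),\qquad p(z)\ge\tfrac13(\psi(z)+\gamma)^2.$$
Bounding KL by the $\chi^2$ divergence gives, with $C_0=12000$,
$$\mathrm{KL}(\varphi(\cdot-a)\,\|\,p)\le C_0\gamma^2.\tag{3}$$

**Jams.** Fix a configuration $A$ and a controller with law $\mathbb P$. A *jam* is a collection of disjoint intervals of $\{1,\dots,T\}$, called jammed cells. Each jammed cell $I$ carries an independent random *kick* $\theta_I\in[-\gamma,\gamma]^I$.

In the jammed game, $v_t=\theta_t+\zeta_t$ with $\zeta_t\sim\varphi$ at jammed times. Other times follow the original rule. Jams serve only to estimate $\operatorname{esc}(A)$, so they may depend on $A$ although the weak learner does not.

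Suppose the jam is drawn in advance and contains each time with probability at most $\alpha$. Let $\mathbb Q$ be the resulting law of the record. By (3), the chain rule and convexity, $\mathrm{KL}(\mathbb Q\|\mathbb P)\le C_0\gamma^2\alpha T$. If $\mathbb Q(A)\le1/2$ for every controller, then (2) gives
$$\operatorname{esc}(A)\ge\tfrac14\exp(-2C_0\gamma^2\alpha T).\tag{4}$$
It remains to construct such jams with $\alpha$ small.

**Drops and traps.** Put $\rho=2\epsilon/\gamma$. For $0\le s\le T+1$, define the norm
$$\|w\|_{(s)}=\rho\|w\|_1+\sum_{t\ge s}|w_t|.$$
The *drop* of $w$ on an interval $I=[s,s')$ is
$$\mu_w(I)=\ln\frac{\|w\|_{(s)}}{\|w\|_{(s')}}.$$
Drops are nonnegative and additive. Every nonzero $w$ has the same total drop,
$$D=\ln(1+e^k/2)\in[k/2,k].$$

A time $t$ is *heavy* for $w$ if $\mu_w(\{t\})\ge4$, and *light* otherwise. The *light drop* of a set of times is the sum of the drops at its light times.

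An interval $I=[s,s')$ is a *trap* for $w$ if it is a union of jammed cells and $\sum_{t\in I}w_t\theta_t$ lies in any given interval of length $2\gamma\|w\|_{(s')}$ with probability at most $1/2$.

**Lemma 6.** *Fix a jam and a slab $(w,b)$ of $A$. In the jammed game, the probability of the slab is:*

*(i) at most $2^{-X}$, if $w$ has $X$ disjoint traps;*

*(ii) at most $e^{-D/4}$, if the total light drop of $w$ is less than $D/2$.*

*Proof.* (i) Write $a_t=v_t-\zeta_t\in[-\gamma,\gamma]$ for $t\ge1$, and put
$$H_s=b+w_0v_0+\sum_{t=1}^Tw_t\zeta_t+\sum_{1\le t<s}w_ta_t .$$
On the slab, $|H_{T+1}|\le\gamma\rho$. Hence $|H_s|\le\gamma\|w\|_{(s)}$ for every $s\ge1$.

Condition on $v_0$ and all the $\zeta_t$. The kicks remain independent. For a trap $[s,s')$, the values $H_1,\dots,H_s$ are determined by earlier kicks, and
$$H_{s'}=H_s+\sum_{s\le t<s'}w_t\theta_t.$$
So the required bound on $|H_{s'}|$ has conditional probability at most $1/2$. Multiply over the traps in order.

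(ii) On the slab, $|b+\sum_{\tau\le t}w_\tau v_\tau|\le\|w\|_{(t+1)}$ for every $t$. Given the kicks and $v_0,\dots,v_{t-1}$, the variable $v_t$ has density at most 3. At a heavy time with drop $\mu$, this inequality therefore has conditional probability at most
$$\frac{6\|w\|_{(t+1)}}{|w_t|}=\frac6{e^\mu-1}\le e^{-\mu/2}.$$
Multiply over the heavy times, whose drops sum to more than $D/2$. $\square$

In each of the next two lemmas, we show that every slab has $\mathbb Q$-probability at most $e^{-2d}$. This suffices, because $2^re^{-2d}\le1/2$. Both lemmas assume at least $D\ge96d$. By Lemma 6(ii), we need only treat vectors $w$ whose light drop is at least $D/2$.

**Lemma 7 (Staged configurations).** *If $A$ is staged and $D\ge96d$, then (4) holds with $\alpha=96d/D$.*

*Proof.* Let $G$ be one of the groups, with common vector $\xi$, and put $\tau(s)=\sum_{t\in G,\,t\ge s}|\xi_t|$. Cut $G$ from left to right into shortest nonempty cells $[s,s')$ with $\tau(s')\le\tau(s)/5$. Do this for every group, and jam each cell independently with probability $\alpha$. The kick of a cell is $\theta_t=\gamma U\operatorname{sign}(\xi_t)$, with one variable $U$ uniform on $[-1,1]$ per cell.

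Fix $w$ with light drop at least $D/2$. On $G$ we have $\|w\|_{(s)}=x\tau(s)+\omega$, for some $x\ge0$ and $\omega>0$. By minimality, a cell without its last time has drop at most $\ln5$. So each cell has light drop at most $\ln5+4<6$.

Call a cell $I=[s,s')$ *early* if $x\tau(s')\ge\omega$. For an early cell,
$$\|w_I\|_1\ge4x\tau(s')\ge2\|w\|_{(s')}.$$
Its kick contributes a variable uniform on $[-\gamma\|w_I\|_1,\gamma\|w_I\|_1]$, so the cell is a trap whenever it is jammed.

The other cells of $G$ form a suffix. After the first of them the norm is below $2\omega$, so their total light drop is at most $6+\ln2<7$. Time 0 contributes less than 4.

If $X$ is the total number of early cells, then $D/2\le6X+7d$, and so $X\ge D/24$. By Lemma 6(i), the slab has probability at most $(1-\alpha/2)^X\le e^{-2d}$. $\square$

For arbitrary wiring, different pieces can drop at different speeds and in different directions. We handle the speeds by a volume argument and the directions by an Auerbach basis.

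**Lemma 8 (All configurations).** *Let $\Lambda=10+4\ln d$. If $D\ge32d\Lambda$, then (4) holds with $\alpha=O(d\ln^2d/D)$.*

*Proof.* *Step 1: cells.* Call an interval *steep* if some nonzero $w\in E$ has drop greater than $1+\ln d$ on it. We claim that there are at most $dD$ disjoint steep intervals.

Let $\mathcal B_s$ be the unit ball of $\|\cdot\|_{(s)}$ in $E$. These balls increase with $s$, and $\mathcal B_{T+1}=e^D\mathcal B_0$. So their log-volume grows by at most $dD$ in total.

Suppose $w$ has drop $\mu$ on $[s,s')$, and scale it to lie on the boundary of $\mathcal B_s$. Take a supporting hyperplane at $w$, at distance $y$ from the origin. Let $S$ be the volume of the parallel central section of $\mathcal B_s$. By Brunn's theorem this is the largest parallel section, so $\operatorname{vol}\mathcal B_s\le2yS$. The ball $\mathcal B_{s'}$ contains the double cone over this section with apexes $\pm e^\mu w$, whose volume is at least $2e^\mu yS/d$. Each steep interval therefore raises the log-volume by at least 1, which proves the claim.

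Now scan $1,\dots,T$, closing an interval as soon as it becomes steep. Split off the last time of each closed interval as its own cell. Together with the leftover interval, this gives at most $2dD+1\le3dD$ cells. Each is a singleton or is not steep, so each has light drop at most $\Lambda$ for every nonzero $w\in E$.

*Step 2: kicks.* For a cell $I$, consider the restrictions $\{w_I:w\in E\}$ with the $\ell_1$ norm. By Auerbach's lemma, this space has a basis of unit vectors whose coordinate functionals have norm 1. By Hahn–Banach, these functionals are represented by at most $d$ vectors $e_j\in[-1,1]^I$. Thus
$$\|w_I\|_1\le\sum_j|\langle e_j,w_I\rangle|\qquad(w\in E).$$
Use the kick $\theta_I=(\gamma/d)\sum_jU_je_j$, with independent $U_j$ uniform on $[-1,1]$. For every $w\in E$, the variable $\langle w_I,\theta_I\rangle$ then has an independent uniform summand of half-width at least $\gamma\|w_I\|_1/d^2$.

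*Step 3: the jam.* Put $\ell_0=48d\Lambda$ and $\pi=32d\Lambda/D\le1$, and number the cells in order. For each $j\ge0$ with $2^j\le\ell_0$, and each cell whose number is a multiple of $2^j$, toss an independent coin with success probability $\pi$. On success, jam all cells whose numbers are at distance less than $2^{j+1}$ from it.

At most four coins affect a given cell for each $j$. So each time is jammed with probability at most
$$\alpha=4\pi(1+\log_2\ell_0)=O(d\ln^2d/D).$$

*Step 4: traps.* Fix $w$ with light drop at least $D/2$. Scan the cells, closing a *run* as soon as its light drop reaches $\Lambda$. Each run has light drop at most $2\Lambda$. Time 0 and the leftover cells together contribute at most $2\Lambda$. So there are at least $D/(4\Lambda)-1$ runs.

At most $3dD/\ell_0=D/(16\Lambda)$ runs have more than $\ell_0$ cells. Call the others *short*. There are at least $D/(8\Lambda)$ short runs.

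A short run $[s,s')$ carries $\ell_1$ weight at least $(e^\Lambda-1)\|w\|_{(s')}$, and one of its cells carries at least a $1/\ell_0$ share of this. Suppose the whole run is jammed. By Step 2, its kicks land in any given interval of length $2\gamma\|w\|_{(s')}$ with probability at most
$$\frac{d^2\ell_0}{e^\Lambda-1}\le\frac{672d^4}{e^{10}d^4-1}<\frac12 .$$
So the run is a trap.

If a short run has $\ell$ cells, choose $j$ with $2^j\le\ell<2^{j+1}$. The run contains a cell whose number is a multiple of $2^j$, and a success of that coin jams the whole run. Disjoint runs get distinct coins in this way. By Lemma 6(i), the slab has probability at most
$$(1-\pi/2)^{D/(8\Lambda)}\le e^{-2d}.\qquad\square$$

**Completing the proof.** For (b), first suppose $D<96d$. Then $k/(r+1)=O(1)$, and Lemma 5 gives the bound.

Otherwise $r\le n/96$, so $2^r\le N^{1/4}$. Suppose $T\le c'nk/(\gamma^2d)$ for a small absolute constant $c'$. Then $T\le n^2N^{1/5}\le N^{0.22}$. Also $\epsilon\ge N^{-2}$, so Lemma 3 supplies a cover by staged configurations. By Lemma 7 and $D\ge k/2$, each has $\operatorname{esc}(A)\ge N^{-1/4}/4$. This contradicts Lemma 2. Hence $T>c'nk/(\gamma^2d)$, and averaging this bound with Lemma 5 proves (b).

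For (c), if $D<32d\Lambda$, then $k/((r+1)\ln^2(r+2))=O(1)$ and Lemma 5 suffices. Otherwise the same argument, with Lemma 8 in place of Lemma 7, gives $T>c'nk/(\gamma^2d\ln^2d)$. Averaging with Lemma 5 proves (c). $\square$

### B.4 Proof of Theorem 2

**Upper bound.** Let $q=\lfloor r/2\rfloor$. For the first $T-q$ students, ask for an error opposite in sign to the sum of the earlier errors. This sum stays in $[-1,1]$, so the average $F$ has error at most $1/(T-q)\le2/T$.

Each remaining student halves the error bound. Suppose $|F-g|\le2a$ at every pair. Query $u=\operatorname{sign}(g-F)$ and set
$$F'=F+(f-F+a)_+-(f-F-a)_+-a.$$
If $g\ge F$, then $f>g$ and $F'=\min(f,F+a)$, which lies within $a$ of $g$. The case $g<F$ is symmetric. The final combiner is staged, has $2q\le r$ units, and has error at most $2^{1-q}/T$.

**Lower bound.** Let $\epsilon=4^{-r}/(24d(T+1))$, and let $v_0$ be uniform on $[-1,1]$. Each time $t\ge1$ is independently *active* with probability $1/(T+1)$. At an active time, $\sigma_tv_t$ is uniform on $(0,1]$. At other times, $\sigma_tv_t=\epsilon$. Answering independently at each point gives a barrier learner that follows this model.

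The assumption on $N$ gives $T\le N^{1/8}$, $2^r\le N^{1/4}$ and $\epsilon\ge N^{-2}$, so Lemma 3 applies. Fix one of its configurations $A$, with subspace $E$.

Among the coordinate functionals $w\mapsto w_t$ on $E$, choose a basis with the largest absolute determinant, and let $J$ be its index set. Then $|J|\le d$. By Cramer's rule, $|w_t|\le\sum_{s\in J}|w_s|$ for all $t$ and all $w\in E$. Hence each slab of $A$ has
$$\max_{s\in J}|w_s|\ge\frac1{d(T+1)}.$$

With probability at least $e^{-1}(T+1)^{-d}\ge e^{-1}N^{-1/4}$, the active times are exactly $J\setminus\{0\}$. Condition on this event. Under any controller, the coordinates indexed by $J\cup\{0\}$ have joint density at most $1/2$ on the cube $[-1,1]^{J\cup\{0\}}$. The other coordinates change $\langle w,v\rangle$ by at most $\epsilon$.

Each slab therefore confines these coordinates to a slab of half-width $3\epsilon$, whose volume in the cube is at most $2^d\cdot6\epsilon d(T+1)$. So the conditional probability of $A$ is at most
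$$2^r\cdot\tfrac12\cdot2^d\cdot6\epsilon d(T+1)=\tfrac12 .$$
Thus $\operatorname{esc}(A)\ge N^{-1/4}/(2e)\ge N^{-1/4}/6$, and Lemma 2 completes the proof. $\square$
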